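\documentclass{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tth}{\tilde\theta}
\newcommand{\jo}{\langle\omega\rangle}

\begin{document}

\title[Variable coefficients from a single observation window]
{Recovering the variable coefficients of a stochastic wave equation from a single observation window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A damped wave equation with additive noise is observed through one fixed linear functional, so the data form one scalar time series. We prove that, in any dimension and for almost every such window, the data determine the spatially varying damping and wave speed in the region covered by the window. A window covering only a thin shell also determines both coefficients in the enclosed region, provided the travel time metric is simple. For coefficients with a large number $s$ of derivatives, the recovery is H\"older stable with exponent $1-\kappa/s$, and a minimum contrast estimator converges uniformly at the rate $T^{-1/2+\kappa/(2s)}$. Lower bounds show that a loss of order $1/s$ is unavoidable, and that an infinitely smooth window allows no polynomial rate in the enclosed region.
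\end{abstract}

\maketitle

\section{Introduction}

Statistical inference for stochastic wave equations has mostly concerned constant coefficients. These have been estimated from many Fourier modes \cite{LL} and from observations on a grid \cite{TTZ}. Jan\'ak \cite{J} showed that very little of the field is needed. He tested the solution against fixed functions, called observation windows, and obtained $\sqrt T$-consistent minimum contrast estimators of the constant damping and wave speed. For a variable speed, Ziebell \cite{Z} adapted the local measurements of \cite{AR}: windows shrinking to a point give the speed at that point.

We ask whether one window, fixed once and for all, can reveal the coefficients as functions. Consider
\begin{equation}\label{spde}
\partial_t^2u=\nabla\cdot(b(x)\nabla u)-2a(x)\partial_tu+Q^{1/2}\dot W
\quad\text{in }D,\qquad u|_{\partial D}=0,
\end{equation}
where $D\subset\R^d$ is a bounded smooth domain and $W$ is an unobserved cylindrical Brownian motion. For a known window $z=(z_1,z_2)$ we observe only
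\begin{equation}\label{obs}
Y(t)=\int_D\big(u(t,x)z_1(x)+\partial_tu(t,x)z_2(x)\big)\,dx,\qquad 0\le t\le T.
\end{equation}
In equilibrium the law of $Y$ is given by its autocovariance $\rho_\theta$, a function of one variable. The unknown $\theta=(a,b)$ consists of two functions of $d$ variables, so for $d\ge2$ the problem is formally underdetermined.

The aim of the paper is to show that it is nevertheless solvable, at almost the rate known for two constants. Let $z$ be drawn from a Gaussian law of finite smoothness on an open set $U\subset D$. We prove that almost surely
\begin{equation}\label{main}
\|\theta-\tth\|_{L^\infty(S)}\le \mathrm{const}\cdot\|\rho_\theta-\rho_{\tth}\|_{L^2(0,\tau)}^{1-\kappa/s},
\end{equation}
simultaneously for all uniformly positive $\theta,\tth$ in a ball of $W^{s,\infty}$. Here $s>\kappa$, and $\kappa$ does not depend on $s$. The set $S$ may be any compact subset of $U$, and then $\tau>0$ is arbitrary. It may also be a body of which $U$ contains only the boundary, if the metrics $b^{-1}dx^2$ are simple on it and have diameter less than $\tau$. The window can then be supported in an arbitrarily thin shell around the body. In both cases a minimum contrast estimator converges at the rate $T^{-1/2+\kappa/(2s)}$. For $C^\infty$ coefficients the rate is $T^{-1/2+\eta}$ for every $\eta>0$.

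The closest earlier results come from inverse problems. A metric is determined by the response to one pseudorandom source \cite{HLO}, and by noise correlations \cite{HLOS} (see also \cite{CdV}), but in these works the field is recorded at every point of a hypersurface or of an open set. A scalar signal is used in \cite{BHKOR}, in dimension one. Alberti, Sanna and Santacesaria \cite{ASS} obtain uniqueness and stability from one random experiment and finitely many random functionals, for unknowns in a finite-dimensional class. Three-dimensional ultrasound imaging with one sensor behind a rotating coding mask was demonstrated experimentally in \cite{Kr}. We know of no earlier uniqueness theorem for general smooth coefficients of a linear wave equation in dimension $d\ge2$ from one passive scalar signal.

The mechanism is as follows. At each frequency, the data give one quadratic form in $z$. For a wave equation, well separated frequencies involve essentially different Gaussian coordinates of $z$. Two different media are therefore extremely unlikely to give nearly equal data at all frequencies, and this probability is small enough to beat the metric entropy of a smoothness class. Covering arguments of this kind are familiar from the embedding theorems for finite-dimensional sets in \cite{HK}. We also use the decoupling of quadratic forms as in \cite{CTV}, geometric optics with interpolation as in \cite{SU}, and the travel time inequality of Mukhometov, Romanov and Beylkin \cite{MR,Be}.

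The paper is organized as follows. Section \ref{s:prel} contains the assumptions and basic identities. In Section \ref{s:pack} we show that one window controls the high frequency correlations of all wave packets in $U$. The estimate \eqref{main} is proved in Section \ref{s:stab} (Theorems \ref{t:local} and \ref{t:hidden}). Section \ref{s:est} treats the estimator and the lower bounds (Theorems \ref{t:rate} and \ref{t:lower}), and Section \ref{s:ex} gives an example.

We write $(\phi,\psi)=\int_D\phi\psi\,dx$ without conjugation, $\|\cdot\|$ for the $L^2$ norm and the corresponding operator norm, $\hat h(\omega)=\int e^{-i\omega t}h(t)\,dt$, and $\jo=(1+\omega^2)^{1/2}$. Objects belonging to $\tth$ carry a tilde. The symbol $\lesssim$ hides a factor that may depend on all fixed data, including $s$ and a fixed window. It does not depend on $\theta$, $\tth$, $T$ or the frequency. The letters $C,c$ are reserved for positive \emph{exponents} that depend only on $d$ and on the integers $m,\sigma$ below. They may change from line to line, but never depend on $s$.

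\section{Preliminaries}\label{s:prel}

Fix $\tau>0$ and a nonempty open set $U\subset D$. We impose three conditions.
\begin{itemize}
\item[(A1)] For some integers $s,R\ge2$, the parameter lies in the set $\Theta(s,R)$ of pairs $(a,b)$ with $a,b\ge1/R$ and $\|a\|_{W^{s,\infty}(D)},\|b\|_{W^{s,\infty}(D)}\le R$.
\item[(A2)] The known operator $Q$ is bounded, self-adjoint and nonnegative on $L^2(D)$. There is a differential operator $N$ of order $2m\ge0$, elliptic with smooth real coefficients on $\overline D$, such that $QN\phi=\phi$ for $\phi\in C_c^\infty(D)$.
\item[(A3)] The measure $\mu$ is Gaussian on $L^2(D)\times L^2(D)$, not necessarily centred. Its Cameron--Martin space $\mathcal H$ contains $H_0^\sigma(U)\times H_0^\sigma(U)$ for some integer $\sigma\ge1$.
\end{itemize}
Condition (A2) covers space-time white noise and the operators $(-\Delta)^{-m}$, which are of trace class for $m>d/2$. The inclusion in (A3) is continuous by the closed graph theorem. The set $\Theta(s,R)$ is compact in $C^{s-1}$.

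Put $P=\partial_t^2+2a\partial_t-\nabla\cdot b\nabla$, and let $P^*$ be its formal adjoint. For $t\ge0$ let $G(t)f$ be the solution of $Pv=0$ with Dirichlet boundary conditions, $v(0)=0$ and $\partial_tv(0)=f$. Put $G(t)=0$ for $t<0$. Since $a\ge1/R$, the norms of $G(t):L^2\to H_0^1$ and $G'(t):L^2\to L^2$ decay exponentially, uniformly in $\theta$. Moreover,
\[
\hat G(\omega)=(-\nabla\cdot b\nabla-\omega^2+2i\omega a)^{-1},
\]
so $G(t)$ is symmetric. We work with the stationary solution of \eqref{spde}. Thus \eqref{obs} means a measurable version of
\[
Y(t)=\int_{-\infty}^t\big(Q^{1/2}[G(t-t')z_1+G'(t-t')z_2],dW(t')\big).
\]
Its autocovariance $\rho_\theta(t)=\rho_\theta^z(t)=\E\,Y(t)Y(0)$ decays exponentially, uniformly in $\theta$. The covariance operator of the whole field is
\[
K(t)=\int_\R G(t+t')QG(t')\,dt',\qquad (K(t)\psi,\phi)=(K(-t)\phi,\psi).
\]
In the sense of distributions,
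\begin{equation}\label{rho}
\rho^z_\theta=(Kz_1,z_1)+\partial_t\big[(Kz_1,z_2)-(Kz_2,z_1)\big]-\partial_t^2(Kz_2,z_2).
\end{equation}
We compare the data of two parameters by the pseudometric
\[
\eps_z(\theta,\tth)=\sup\Big\{\Big|\int h(\rho^z_\theta-\rho^z_{\tth})\,dt\Big|:\ h\in H_0^2(0,\tau),\ \|h\|_{H^2}\le1\Big\}.
\]
It is at most $\|\rho_\theta^z-\rho_{\tth}^z\|_{L^2(0,\tau)}$.

\begin{lemma}\label{l:lip}
We have
\[
\|\hat K_\theta(\omega)-\hat K_{\tth}(\omega)\|\lesssim\jo^{-1}\|\theta-\tth\|_\infty,
\qquad \eps_z(\theta,\tth)\lesssim\|z\|^2\|\theta-\tth\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $v=\hat G_\theta(\omega)f$ and pair the equation for $v$ with $\bar v$. The real and imaginary parts, together with Poincar\'e's inequality for small $\omega$, give $\jo\|v\|+\|\nabla v\|\lesssim\|f\|$. With $\tilde v=\hat G_{\tth}(\omega)\tilde f$ we have
\[
((\hat G_\theta-\hat G_{\tth})f,\tilde f)=\int_D\big((\tilde b-b)\nabla v\cdot\nabla\tilde v+2i\omega(\tilde a-a)v\tilde v\big)\,dx.
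\]
Hence $\|\hat G_\theta-\hat G_{\tth}\|\lesssim\|\theta-\tth\|_\infty$, and the first claim follows from $\hat K=\hat GQ\hat G^*$. The second follows from \eqref{rho} and $\int\jo|\hat h|\,d\omega\lesssim\|h\|_{H^2}$.
\end{proof}

The next lemma says that the covariance inverts a differential operator. The star denotes convolution in time.

\begin{lemma}\label{l:inv}
For $f\in C_c^{2m+4}(\R\times D)$,
\[
K*(P^*Nf)=G*f,\qquad K*(P^*NPf)=f.
\]
If $\psi\in C_c(\R\times D)$ vanishes for $t>t_0$, then $P(K*\psi)=0$ for $t>t_0$.
\end{lemma}

\begin{proof}
We have $K*\psi=G*Q(\check G*\psi)$, where $\check G(t)=G(-t)$. Convolution with $G$ is the forward solution operator of $P$, and convolution with $\check G$ is the backward solution operator of $P^*$. The three statements follow from this and (A2).
\end{proof}

\section{Correlations of wave packets}\label{s:pack}

In Sections \ref{s:pack} and \ref{s:stab} we assume that $s$ is large in terms of $d,m,\sigma$. Let $\Lambda$ be a sufficiently large integer and put
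\[
\ell=\lfloor s/8\rfloor,\quad r=\Lambda^{-1/4},\quad n=\lceil\Lambda^{1/16}\rceil,\quad
\Omega=(\Lambda+\Lambda^{7/8}\mathbb Z)\cap[\Lambda,2\Lambda].
\]
A quantity is \emph{negligible} if its size is $\lesssim\Lambda^{C-cs}$.

A \emph{packet} is a function $p(x)=e^{ik\cdot x}p_0(x)$ such that
\begin{equation}\label{ann}
\Lambda/(2R)\le|k|\le4R\Lambda,
\end{equation}
the function $p_0\in C^\ell$ is supported in a closed cube of side $2r$ contained in $U$, and $|\partial^jp_0|\le r^{-|j|}$ for $|j|\le\ell$. The vector $k$ and the cube are part of the definition. If $x_0$ is the centre of the cube, we say that $p$ \emph{resonates} with $\omega\in\Omega$ for $\theta$ when
\[
\big|\sqrt{b(x_0)}\,|k|-\omega\big|<\tfrac12\Lambda^{7/8}.
\]
For a given $\theta$, a packet resonates with at most one $\omega$. The packets $p$ and $\bar p$ have the same resonances.

\begin{lemma}\label{l:nonres}
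Suppose that $p$ does not resonate with $\omega\in\Omega$ for $\theta$. Let $h=e^{\pm i\omega t}g$, where $g$ has compact support in $(-\tau,\tau)\setminus\{0\}$ and $\|g\|_{C^{\ell-2}}\le1$. Then $\|\int h(t)K(t)p\,dt\|$ is negligible.
\end{lemma}

\begin{proof}
Write $\psi(t,x)=h(-t)p(x)=e^{i\Phi}\alpha^{(0)}$ with $\Phi=\mp\omega t+k\cdot x$. The integral equals $(K*\psi)(0)$. The operator $L=P^*NP$ has order $m'=2m+4$, and
\[
e^{-i\Phi}Le^{i\Phi}=\lambda+L',\qquad \lambda(x)=N_0(x,k)\big(b(x)|k|^2-\omega^2\big)^2,
\]
where $N_0$ is the principal symbol of $N$. The remainder $L'$ is a sum over $1\le j\le m'$ of $\Lambda^{m'-j}$ times an operator of order at most $j$, with coefficients bounded in $C^\ell$.

On the cube, $\sqrt b\,|k|$ varies by $O(\Lambda^{3/4})$. So $|\sqrt b\,|k|-\omega|\ge\Lambda^{7/8}/4$ there, and
\[
|\partial^j(1/\lambda)|\lesssim\Lambda^{1/4-m'+|j|/8},\qquad |j|\le\ell.
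\]
Define $\alpha^{(\nu+1)}=-L'(\alpha^{(\nu)}/\lambda)$. Each derivative costs at most $\Lambda^{1/4}$, so $L'$ costs at most $\Lambda^{m'-3/4}$. By induction,
\[
|\partial^j\alpha^{(\nu)}|\lesssim\Lambda^{-\nu/2+|j|/4},\qquad |j|\le\ell-2-\nu m'.
\]
Let $J=\lfloor(\ell-2)/m'\rfloor$ and $f=e^{i\Phi}\sum_{\nu<J}\alpha^{(\nu)}/\lambda$. Then $\psi=Lf+e^{i\Phi}\alpha^{(J)}$. By Lemma \ref{l:inv}, $(K*Lf)(0)=f(0,\cdot)=0$, and the remaining term is $O(\Lambda^{-J/2})$.
\end{proof}

For $\omega\in\Omega$ define the pseudometric
\[
[\theta,\tth]_\omega=\sup\Big|\int h'(t)\big((K-\tilde K)(t)p,q\big)\,dt\Big|.
\]
The supremum is over all packets $p,q$ and all $h=e^{-i\omega t}g$ with $g\in C_c^\ell(0,\tau)$ and $\|g\|_{C^\ell}\le1$. This quantity does not involve the window. It describes what a full array of sensors in $U$ sees at the frequency $\omega$. Let $\beta(\theta,\tth)$ be the $n$-th largest of the numbers $[\theta,\tth]_\omega$, $\omega\in\Omega$.

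\begin{lemma}\label{l:ball}
There are exponents $C_1,c_1$ such that, for large $\Lambda$ and every pair with $\beta=\beta(\theta,\tth)\ge\Lambda^{C_1-c_1s}$,
\[
\mu\{z:\ \eps_z(\theta,\tth)\le\Lambda^{-C_1}\beta\}\le2e^{-n/9}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: test directions.} Consider the quadratic form $\mathcal Q_h(z)=\int h(\rho_\theta^z-\rho_{\tth}^z)\,dt$ and its polarization $\mathcal B_h(x,y)=\mathcal Q_h(x+y)-\mathcal Q_h(x)-\mathcal Q_h(y)$. By \eqref{rho}, for real $\phi,\psi$,
\[
2\int h'\,((K-\tilde K)\psi,\phi)\,dt=\mathcal B_{h'}\big((\phi,0),(\psi,0)\big)-\mathcal B_h\big((0,\phi),(\psi,0)\big).
\]
Choose distinct $\omega_1,\dots,\omega_n$ with $[\theta,\tth]_{\omega_j}\ge\beta$. For each $j$ choose $h_j,p_j,q_j$ giving a value at least $\beta/2$ in the supremum. Splitting $p_j,q_j$ into real and imaginary parts, we find $H_j\in\{h_j,h_j'\}$ and real vectors $x_j,y_j\in\mathcal H$ with
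\[
|\mathcal B_{H_j}(x_j,y_j)|\ge\beta/8,\qquad \|x_j\|_{\mathcal H}+\|y_j\|_{\mathcal H}\lesssim\Lambda^\sigma .
\]
Each of $x_j,y_j$ has one nonzero component, which is the real or imaginary part of $p_j$ or $q_j$.

Join $j$ to $i\ne j$ if $p_j$ or $q_j$ resonates with $\omega_i$ for $\theta$ or $\tth$. This graph has at most $4n$ edges. By Tur\'an's theorem it has an independent set $I$ with $|I|\ge n/9$. For $i,j,j'\in I$,
\begin{equation}\label{diag}
\mathcal B_{H_i}(x_j,y_{j'})\ \text{ is negligible unless } i=j=j'.
\end{equation}
Indeed, by \eqref{rho} this number is a combination of integrals of $h_i$, $h_i'$ or $h_i''$ against matrix elements of $K$ or $\tilde K$ between two packets. At least one of the two does not resonate with $\omega_i$. Lemma \ref{l:nonres} applies in either slot, because $(K(t)p,q)=(K(-t)q,p)$.

\emph{Step 2: decoupling.} Put $\varsigma=\Lambda^{-\sigma-1}$. Then $\varsigma^2\sum_{j\in I}(\|x_j\|_{\mathcal H}^2+\|y_j\|_{\mathcal H}^2)\le1$, so the covariance of $\mu$ dominates $\varsigma^2\sum_{j\in I}(x_j\otimes x_j+y_j\otimes y_j)$. Thus $\mu$ is the law of
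\[
z(\xi,\zeta)=z'+\varsigma\sum_{j\in I}(\xi_jx_j+\zeta_jy_j),
\]
where $z'$ is Gaussian, $\xi$ and $\zeta$ are standard normal vectors, and all three are independent.

Let $\mathcal E$ be the set in the statement. Take independent copies $\xi',\zeta'$ and put $\bar\xi=\xi-\xi'$, $\bar\zeta=\zeta-\zeta'$. By two applications of the Cauchy--Schwarz inequality, with probability at least $\mu(\mathcal E)^4$ all four points
\[
z(\xi,\zeta),\quad z(\xi',\zeta),\quad z(\xi,\zeta'),\quad z(\xi',\zeta')
\]
lie in $\mathcal E$. On $\mathcal E$ we have $|\mathcal Q_{H_i}|\lesssim\Lambda^{3-C_1}\beta$. Taking the mixed difference of $\mathcal Q_{H_i}$ at the four points gives
\[
\varsigma^2\Big|\sum_{j,j'\in I}\bar\xi_j\bar\zeta_{j'}\mathcal B_{H_i}(x_j,y_{j'})\Big|\lesssim\Lambda^{3-C_1}\beta,\qquad i\in I.
\]
Suppose also that all $|\bar\xi_j|$ and $|\bar\zeta_j|$ are at most $\Lambda$. Then \eqref{diag} yields
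\[
|\bar\xi_i\bar\zeta_i|\lesssim\Lambda^{2\sigma+5-C_1}+\Lambda^{C-cs}/\beta .
\]
With $c_1=c$ and $C_1$ large, this forces $|\bar\xi_i\bar\zeta_i|\le1/\Lambda$ for all $i\in I$. These events are independent, and each has probability at most $e^{-4}$ for large $\Lambda$. Therefore $\mu(\mathcal E)^4\le e^{-4n/9}+4ne^{-\Lambda^2/4}$, which proves the lemma.
\end{proof}

Given a pair $\theta,\tth$ with $\eps=\eps_z(\theta,\tth)$, we write
\[
X\preceq\eps\qquad\text{for}\qquad |X|\lesssim\Lambda^C(\eps+\Lambda^{-cs}).
\]

\begin{proposition}\label{p:key}
For $\mu$-almost every $z$ the following holds for all $s,R$ as above. For all sufficiently large $\Lambda$, simultaneously for all $\theta,\tth\in\Theta(s,R)$, we have $\beta(\theta,\tth)\preceq\eps$.
\end{proposition}

\begin{proof}
By the entropy bound of Kolmogorov and Tikhomirov \cite{KT}, the set $\Theta(s,R)$ has a $\delta$-net in the supremum norm with $\exp O(\delta^{-d/s})$ points. Take $\delta=\Lambda^{-s/(32d)}$. There are then $\exp O(\Lambda^{1/32})$ pairs of net points, while $n\ge\Lambda^{1/16}$. Apply Lemma \ref{l:ball} and the Borel--Cantelli lemma. For almost every $z$ and all large $\Lambda$, every pair of net points satisfies
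\[
\beta\le\Lambda^{C_1}(\eps_z+\Lambda^{-c_1s}).
\]
By Lemma \ref{l:lip}, moving the parameters by $\delta$ changes $\eps_z$ and each $[\theta,\tth]_\omega$ by $O(\delta)$. The same is then true of $\beta$, so the estimate extends to all pairs. Finally, there are only countably many pairs $(s,R)$.
\end{proof}

Call a window \emph{admissible} if it has the property in Proposition \ref{p:key}. Fix such a window until the end of Section \ref{s:stab}. The rest of the proof of \eqref{main} is deterministic.

Call $\omega\in\Omega$ \emph{good} for a pair $\theta,\tth$ if $[\theta,\tth]_\omega\le\beta(\theta,\tth)$. Fewer than $n$ frequencies are not good. Hence
\begin{equation}\label{dense}
\text{every subinterval of $[\Lambda,2\Lambda]$ of length $2\Lambda^{15/16}$ contains a good $\omega$.}
\end{equation}

An \emph{oscillation} of frequency $\omega$ is a function $e^{i\omega(t-\varphi(x))}\alpha(t,x)$ with the following properties. The amplitude is compactly supported in $x\in D$ and $\|\alpha\|_{C^{2\ell}}\lesssim\Lambda^C$. Near its support the phase $\varphi$ is real, bounded in $C^{2\ell}$, and satisfies $1/R\le|\nabla\varphi|\le R$.

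To expand oscillations in packets, fix a real $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{\nu\in\mathbb Z^d}\chi(\cdot-\nu)^2=1$, and put
\[
p_{\nu,k}(x)=\chi(x/r-\nu)e^{ik\cdot x},\qquad \nu\in\mathbb Z^d,\quad k\in(\pi/r)\mathbb Z^d.
\]
Call $p_{\nu,k}$ \emph{elementary} if its cube lies in $U$ and $k$ satisfies \eqref{ann}. It is then a constant multiple of a packet.

\begin{lemma}\label{l:osc}
Fix a compact set $S\subset U$.

1) Let $w$ be a sum of at most two oscillations, and fix $t$. If $(w(t),p)\preceq\eps$ for all elementary $p$, then $w(t,x)\preceq\eps$ for $x\in S$.

2) Let $\psi$ be an oscillation of good frequency supported in $I\times S$, where $I$ is a compact interval and $t-I\subset(0,\tau)$. Then $\big(((K-\tilde K)*\psi)(t),q\big)\preceq\eps$ for all packets $q$.

3) If $\sum_{j=-2}^\ell e_j\omega^{-j}\preceq\eps$ for all good $\omega$, with $e_j$ independent of $\omega$, then $e_{-2},e_{-1},e_0\preceq\eps$.
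\end{lemma}

\begin{proof}
1) Fourier series on the cubes give
\[
w(t)=(2r)^{-d}\sum_{\nu,k}(w(t),\bar p_{\nu,k})\,p_{\nu,k}.
\]
If $k$ violates \eqref{ann}, then $|k+\omega\nabla\varphi|\gtrsim\Lambda+|k|$. After $\ell$ integrations by parts, the coefficient is $\lesssim\Lambda^C(r\Lambda+r|k|)^{-\ell}$. The sum of these terms is negligible. The other terms whose cubes meet $S$ are elementary, and there are $O(\Lambda^d)$ of them.

2) By the same expansion, $\psi(t-t')$ is, up to a negligible error, a sum of $O(\Lambda^d)$ terms $e^{-i\omega t'}g(t')p$. Here $p$ is elementary, $g\in C_c^{2\ell}(0,\tau)$ and $\|g\|_{C^{2\ell}}\lesssim\Lambda^C$. The function
\[
h=-e^{-i\omega t'}\sum_{j=0}^{\ell-1}(i\omega)^{-j-1}g^{(j)}
\]
satisfies $h'=e^{-i\omega t'}(g-(i\omega)^{-\ell}g^{(\ell)})$. So each term contributes $\lesssim\Lambda^C[\theta,\tth]_\omega$ plus a negligible error. Now use Proposition \ref{p:key}.

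3) By \eqref{dense} there are $\ell+3$ good frequencies whose ratios $\omega/\Lambda$ are separated by a constant depending only on $\ell$. Lagrange interpolation gives $e_j\Lambda^{-j}\preceq\eps$ for every $j$.
\end{proof}

Finally, suppose that $X$ is bounded and independent of $\Lambda$, and that $X\preceq\eps$ for all large $\Lambda$. Choosing $\Lambda\asymp\eps^{-1/(cs)}$ for small $\eps$, or letting $\Lambda\to\infty$ if $\eps=0$, gives
\begin{equation}\label{opt}
|X|\lesssim\eps^{1-C/s}.
\end{equation}

\section{Stability of the coefficients}\label{s:stab}

\subsection{Pulses}
Let $g_b=b^{-1}dx^2$, and let $\gamma:[0,t_1]\to D$ be a unit speed geodesic starting at $y$. We assume that it lies in the interior of a region covered by normal coordinates at $y$, and put $\varphi=\operatorname{dist}_{g_b}(y,\cdot)$ there. Then $b|\nabla\varphi|^2=1$. In our applications these coordinates are controlled uniformly by compactness, so $\varphi$ is bounded in $C^{s-2}$ away from $y$. We have
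\begin{gather*}
P(e^{i\omega(t-\varphi)}\alpha)=e^{i\omega(t-\varphi)}(i\omega\mathcal T\alpha+P\alpha),\\
\mathcal T=2\partial_t+2b\nabla\varphi\cdot\nabla+\nabla\cdot(b\nabla\varphi)+2a.
\end{gather*}

Fix a small $\eta>0$. Let $\chi_0\ge0$ be smooth, even, equal to one near zero, and supported in $[-\eta/3,\eta/3]$. Let $A(x)\ge0$ solve $\mathcal TA=0$. On the sphere $\{\varphi=\eta\}$ we prescribe $A$ to be a narrow smooth bump in the angular variable, equal to one at $\gamma(\eta)$. Then
\begin{equation}\label{amp}
A(\gamma(t))=\exp\Big(-\int_\eta^t\big(a+\tfrac12\nabla\cdot(b\nabla\varphi)\big)(\gamma(t'))\,dt'\Big)\asymp1.
\end{equation}
For $\eta\le t\le t_1$ put $\alpha_0=\chi_0(t-\varphi)A$, and solve $\mathcal T\alpha_j=iP\alpha_{j-1}$ with $\alpha_j(\eta,\cdot)=0$. The \emph{pulse} along $\gamma$ is
\[
v=e^{i\omega(t-\varphi)}\alpha,\qquad \alpha=\sum_{j=0}^\ell\omega^{-j}\alpha_j.
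\]
The functions $\alpha_j$ do not depend on $\omega$ and are bounded in $C^{s-4-2j}$, and $Pv=O(\Lambda^{-\ell})$. By taking the two bumps narrow, we keep the support of $v(t)$ within any prescribed fixed distance of $\gamma(t)$.

Let $\chi_1(t)$ be smooth, equal to zero near $(-\infty,\eta]$ and to one near $[2\eta,\infty)$. Put
\[
f=[P,\chi_1]v,\qquad \psi=P^*Nf.
\]
The functions $\psi,\partial_t\psi,\partial_t^2\psi$ are oscillations supported in $\eta\le t\le2\eta$, since $s-4-2\ell-(2m+5)\ge2\ell$. As $P(\chi_1v)=f+\chi_1Pv$, Lemma \ref{l:inv} and the energy estimate give
\begin{equation}\label{pulse}
K*\psi=G*f=v+O(\Lambda^{-\ell}),\qquad 2\eta\le t\le t_1,
\end{equation}
with the error measured in the energy norm.

\subsection{The region covered by the window}

\begin{theorem}\label{t:local}
Assume (A1)--(A3). There is $\kappa=\kappa(d,m,\sigma)$ such that, for every admissible window, and hence for $\mu$-almost every window, the following holds. If $s>\kappa$ and $S\subset U$ is compact, then
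\[
\|\theta-\tth\|_{L^\infty(S)}\lesssim\eps_z(\theta,\tth)^{1-\kappa/s}\qquad\text{for all }\theta,\tth\in\Theta(s,R).
\]
In particular, the law of $(Y(t))_{0\le t\le\tau}$ determines $a$ and $b$ on $U$.
\end{theorem}

\begin{proof}
Choose $\eta<\tau/10$, uniformly in $\theta$, so that the $g_b$-balls of radius $10\eta$ around points of $S$ lie in a fixed compact subset of $U$ and are covered by normal coordinates at each of their points. Given $x_0\in S$, take a pulse for $\theta$ with $\gamma(4\eta)=x_0$, $t_1=5\eta$ and a good frequency $\omega$. Put $w=(K-\tilde K)*\psi$.

For an elementary $p$, both $\tilde ap$ and $\nabla\cdot\tilde b\nabla p$ are $O(\Lambda^2)$ multiples of packets. By Lemma \ref{l:osc}, 2), at time $4\eta$,
\[
(\tilde Pw,p)=(\partial_t^2w,p)+(\partial_tw,2\tilde ap)-(w,\nabla\cdot\tilde b\nabla p)\preceq\eps.
\]
On the other hand, Lemma \ref{l:inv} shows that $\tilde Pw=(\tilde P-P)(K*\psi)$ for $t>2\eta$. By \eqref{pulse} we may replace $K*\psi$ by $v$ at a negligible cost. Since $(\tilde P-P)v$ is an oscillation, Lemma \ref{l:osc}, 1) gives
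\[
\big((\tilde P-P)v\big)(4\eta,x_0)\preceq\eps .
\]
The left side equals $\sum_{j=-2}^\ell e_j\omega^{-j}$, where, at $x_0$,
\[
e_{-2}=A\,\frac{\tilde b-b}{b},\qquad e_{-1}=2iA(\tilde a-a)+O\big(|\tilde b-b|+|\nabla(\tilde b-b)|\big).
\]
By Lemma \ref{l:osc}, 3) and \eqref{opt}, both $e_{-2}$ and $e_{-1}$ are $O(\eps^{1-C/s})$. This proves the estimate for $b$. Apply that estimate on a slightly larger compact set and interpolate with the $W^{s,\infty}$ bound. We obtain the same estimate, with a larger $C$, for $\nabla(\tilde b-b)$ on $S$. The formula for $e_{-1}$ now gives the estimate for $a$.
\end{proof}

\subsection{The region enclosed by the window}
A metric on a compact domain is \emph{simple} if the boundary is strictly convex and the exponential map at every point is a diffeomorphism onto the domain. This is an open condition in $C^2$.
\begin{itemize}
\item[(A4)] We have $d\ge2$, and $M\subset D$ is a compact smooth domain with $\partial M\subset U$. The set $\Theta_M\subset\Theta(s,R)$ is closed. For each of its elements, $g_b$ is simple on $M$ and has diameter less than $\tau$.
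\end{itemize}
For $x,y\in\partial M$ let $\Gamma_b(x,y)$ be their distance in $(M,g_b)$. Let $I_b\phi(x,y)$ be the integral of $\phi$ along the geodesic joining them, with respect to $g_b$-length.

\begin{lemma}\label{l:travel}
Assume (A4), and let $U'\Subset U$ be a neighbourhood of $\partial M$. If $\theta,\tth\in\Theta_M$ agree on $U'$, then
\[
\|\Gamma_b-\Gamma_{\tilde b}\|_\infty\lesssim\eps^{1-C/s}.
\]
If moreover $b=\tilde b$ on $M$, then $\|I_b(a-\tilde a)\|_\infty\lesssim\eps^{1-C/s}$.
\end{lemma}

\begin{proof}
By compactness, all the metrics are simple on a fixed domain $M_1\subset M\cup U'$ that contains $M$ in its interior. Choose $\eta$ so that, for each metric, the $10\eta$-neighbourhood of $\partial M$ lies in $U'\cap M_1$ and $\operatorname{diam}M+10\eta<\tau$. A geodesic that has left $M$ does not return while it stays in $M_1$. At time $\eta$ after its exit, its distance from $M$ is bounded below uniformly. We use pulses narrower than this bound.

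Fix $y\in\partial M$ and an inward direction. Let $\gamma,\tilde\gamma$ be the corresponding geodesics, with exit times $l,\tilde l$, and put $x=\gamma(l)$. Every pair of distinct boundary points arises as $(y,x)$ in this way. If $\min(l,\tilde l)\le5\eta$, the geodesics coincide and stay in $U'$, so both differences vanish at $(y,x)$.

Otherwise construct the pulses $v,\tilde v$ with the same bumps. They coincide for $t\le2\eta$, so they have the same $\psi$. By \eqref{pulse} and Lemma \ref{l:osc}, 1) and 2), for every good $\omega$,
\begin{equation}\label{comp}
v-\tilde v\preceq\eps\qquad\text{on }[3\eta,\min(l,\tilde l)+3\eta]\times U'.
\end{equation}
We will show that the two differences are $\preceq\eps$ at $(y,x)$; then \eqref{opt} finishes the proof. If the bound $\Lambda^C(\eps+\Lambda^{-cs})$ in \eqref{comp} exceeds $1/\Lambda$, this is trivial with $C+1$ in place of $C$. We may therefore assume that $|v-\tilde v|\lesssim1/\Lambda$ in \eqref{comp}.

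\emph{Step 1: the exit times.} Suppose that $\tilde l+\eta<l$. At time $t=\tilde l+\eta$ and at the point $\tilde\gamma(t)$ we have $|\tilde v|\gtrsim1$, whereas $v=0$ because $\gamma(t)\in M$. This is impossible for large $\Lambda$. So $\tilde l\ge l-\eta$, and \eqref{comp} holds at $x$ for $|t-l|\le\eta$.

\emph{Step 2: the envelopes.} Put $\delta=\tilde\varphi(x)-\varphi(x)=\Gamma_{\tilde b}(y,x)-\Gamma_b(y,x)$. Taking moduli in \eqref{comp} gives
\[
\big|\chi_0(t-l)A(x)-\chi_0(t-l-\delta)\tilde A(x)\big|\lesssim1/\Lambda,\qquad |t-l|\le\eta .
\]
At $t=l$ this shows that $|\delta|\le\eta/3$, so both bumps lie within the time interval. Integrate the difference against $t-l-\delta$. Since $\chi_0$ is even, we get $|\delta|\lesssim1/\Lambda$. In particular $\chi_0(-\delta)=1$ and $\tilde A(x)=A(x)+O(1/\Lambda)$.

\emph{Step 3: the phases.} At $(l,x)$, estimate \eqref{comp} reads
\begin{equation}\label{phase}
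e^{i\omega\delta}\alpha-\tilde\alpha\preceq\eps .
\end{equation}
Hence $|e^{i\omega\delta}-1|\lesssim1/\Lambda$ for all good $\omega$. By \eqref{dense} and Step 2, there are good $\omega,\omega'$ with $\omega'-\omega\asymp\Lambda$ and $|(\omega'-\omega)\delta|\le1$. Since $|e^{i(\omega'-\omega)\delta}-1|\lesssim1/\Lambda$, it follows that $|\delta|\lesssim\Lambda^{-2}$.

We may now take principal logarithms in \eqref{phase} and expand in powers of $1/\omega$, with a remainder $O(\Lambda^{-\ell-1})$. This gives
\[
i\omega\delta+\log\frac{A(x)}{\tilde A(x)}+\sum_{j=1}^\ell e_j\omega^{-j}\preceq\eps,
\]
where the $e_j$ do not depend on $\omega$. By Lemma \ref{l:osc}, 3), we have $\delta\preceq\eps$ and $\log(A(x)/\tilde A(x))\preceq\eps$. If $b=\tilde b$ on $M$, this logarithm equals $I_b(\tilde a-a)(y,x)$ by \eqref{amp}.
\end{proof}

We use the inequality of Mukhometov, Romanov and Beylkin \cite{MR,Be} in the form stated in \cite[Theorem 2.1]{TZ}. Let $g$ and $\lambda^2g$ be simple $C^3$ metrics on $M$, with $\lambda>0$ and boundary distance functions $\Gamma_1,\Gamma_2$. Put $\varrho=\Gamma_1-\Gamma_2$. Then, with a constant $\varkappa_d$ depending only on $d$,
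\begin{multline}\label{MRB}
\int_M(\lambda-1)(\lambda^{d-1}-1)\,d\mathrm{Vol}_g\\
\le\varkappa_d\int_{\partial M\times\partial M}\sum_{i+j=d-2}d_x\varrho\wedge d_y\varrho\wedge(d_xd_y\Gamma_1)^i\wedge(d_xd_y\Gamma_2)^j.
\end{multline}

\begin{lemma}\label{l:geom}
If $\theta,\tth\in\Theta_M$ agree on $U'$, then
\[
\|b-\tilde b\|_{L^\infty(M)}\lesssim\|\Gamma_b-\Gamma_{\tilde b}\|_\infty^{1-C/s},\qquad
\|a-\tilde a\|_{L^\infty(M)}\lesssim\|I_b(a-\tilde a)\|_\infty^{1-C/s}.
\]
\end{lemma}

\begin{proof}
The functions $\Gamma_b-\Gamma_{\tilde b}$ and $I_b(a-\tilde a)$ vanish in a fixed neighbourhood of the diagonal. Away from the diagonal, $\Gamma_b$, $\Gamma_{\tilde b}$ and $I_b(a-\tilde a)$ are uniformly bounded in $C^{s-2}$. Thus \eqref{MRB} with $g=g_b$ and $\lambda^2=b/\tilde b$ gives
\[
\|b-\tilde b\|_{L^2(M)}\lesssim\|\Gamma_b-\Gamma_{\tilde b}\|_{C^1}.
\]
Next take $\lambda=1+t(a-\tilde a)$, divide \eqref{MRB} by $t^2$ and let $t\to0$. By the first variation of length, $\varrho/t\to-I_b(a-\tilde a)$ in $C^1$. Hence
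\[
\|a-\tilde a\|_{L^2(M)}\lesssim\|I_b(a-\tilde a)\|_{C^1}.
\]
It remains to interpolate $C^1$ between $C^0$ and $C^{s-2}$, and $L^\infty$ between $L^2$ and $W^{s,\infty}$.
\end{proof}

\begin{theorem}\label{t:hidden}
Assume (A1)--(A4). There is $\kappa=\kappa(d,m,\sigma)$ such that, for every admissible window and $s>\kappa$,
\[
\|\theta-\tth\|_{L^\infty(M)}\lesssim\eps_z(\theta,\tth)^{1-\kappa/s}\qquad\text{for all }\theta,\tth\in\Theta_M.
\]
The coefficients are not assumed to be known, or to agree, on any part of $D$.
\end{theorem}

\begin{proof}
We may assume that $\eps=\eps_z(\theta,\tth)$ is small. Choose $U'$ as above and $\chi_2\in C_c^\infty(U)$ with $0\le\chi_2\le1$ and $\chi_2=1$ on $U'$. Define
\[
\theta'=(a',b')=\tth+\chi_2(\theta-\tth),\qquad \theta''=(a',b''),
\]
where $b''=b$ on $M$ and $b''=b'$ elsewhere. Both agree with $\theta$ on $U'$, and both lie in $\Theta(s,R')$ for a fixed $R'\ge R$. By Theorem \ref{t:local}, $\|\theta'-\tth\|_\infty\lesssim\eps^{1-C/s}$.

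Consider the elements of $\Theta(s,R')$ whose second component is, on $M$, within a small fixed uniform distance of that of some element of $\Theta_M$. By interpolation and the openness of simplicity, this closed class satisfies (A4). It contains $\theta,\theta',\theta''$, and we apply the two lemmas within it.

Lemma \ref{l:lip} gives $\eps_z(\theta,\theta')\lesssim\eps^{1-C/s}$. By Lemmas \ref{l:travel} and \ref{l:geom}, with a larger $C$,
\[
\|\theta''-\theta'\|_\infty=\|b-b'\|_{L^\infty(M)}\lesssim\eps^{1-C/s}.
\]
So $\eps_z(\theta,\theta'')\lesssim\eps^{1-C/s}$, again by Lemma \ref{l:lip}. The second parts of the two lemmas now give $\|a-a'\|_{L^\infty(M)}\lesssim\eps^{1-C/s}$. The triangle inequality completes the proof.
\end{proof}

\section{Parameter estimation}\label{s:est}

\subsection{The minimum contrast estimator}
The estimators of \cite{J} match the empirical variance of the observed process to its theoretical value. We match the autocovariance on an interval of lags. Let
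\[
\bar\rho_T(t)=\frac1{T-\tau}\int_0^{T-\tau}Y(t'+t)Y(t')\,dt',\qquad 0\le t\le\tau.
\]
For a parameter set $\Theta$, let $\bar\theta_T\in\Theta$ satisfy
\[
\|\bar\rho_T-\rho_{\bar\theta_T}\|_{L^2(0,\tau)}\le\inf_{\theta\in\Theta}\|\bar\rho_T-\rho_\theta\|_{L^2(0,\tau)}+1/T .
\]
A measurable choice exists because $\{\rho_\theta:\theta\in\Theta\}$ is separable in $L^2(0,\tau)$. Let $\kappa$ be the larger of the constants in Theorems \ref{t:local} and \ref{t:hidden}.

\begin{theorem}\label{t:rate}
Assume (A1)--(A3), let $z$ be admissible and let $s>\kappa$. Suppose that either $\Theta\subset\Theta(s,R)$ and $S\subset U$ is compact, or (A4) holds, $\Theta\subset\Theta_M$ and $S=M$. Then $\bar\theta_T$ is strongly consistent in $L^\infty(S)$, and for large $T$
\[
\sup_{\theta\in\Theta}\E_\theta\|\bar\theta_T-\theta\|_{L^\infty(S)}\lesssim T^{-\frac12+\frac{\kappa}{2s}}.
\]
If $\Theta$ is also bounded in $C^\infty(\overline D)$, the same estimator has risk $O(T^{-1/2+\eta})$ for every $\eta>0$.
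\end{theorem}

\begin{proof}
By the definition of the estimator,
\[
\eps_z(\bar\theta_T,\theta)\le2\|\bar\rho_T-\rho_\theta\|_{L^2(0,\tau)}+1/T.
\]
The stationary Gaussian process $Y$ is ergodic because $\rho_\theta(t)\to0$. The right side therefore tends to zero almost surely, by the ergodic theorem in the Hilbert space $L^2(0,\tau)$. Moreover, $\bar\rho_T(t)$ is unbiased, and the Gaussian fourth moment formula gives
\[
\operatorname{Var}\bar\rho_T(t)\le\frac2{T-\tau}\int_\R\rho_\theta^2\lesssim\frac1T .
\]
Now apply Theorem \ref{t:local} or \ref{t:hidden} and Jensen's inequality. For the last statement, use the bound with arbitrarily large $s$.
\end{proof}

\begin{remark}
The risk bound also holds for the solution started from a fixed state in $H_0^1\times L^2$. Its observation differs from the stationary one by a Gaussian process with exponentially decaying moments. This changes $\bar\rho_T$ by $O(1/T)$ in root mean square.
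\end{remark}

\subsection{Lower bounds}
In this subsection $Q=(-\Delta)^{-m}$, with Dirichlet boundary conditions. Fix a ball $B\Subset D$. Let
\[
\mathcal R_T(z)=\inf_{\bar a}\sup_\phi\E\|\bar a-(1+\phi)\|_{L^\infty(B)}
\]
be the minimax risk over the parameters $(1+\phi,1)$ with $\phi\in C_c^\infty(B)$ and $\|\phi\|_{C^s}\le1/2$. The infimum is over all estimators based on \eqref{obs}. These parameters lie in $\Theta(s,2)$. They also lie in a class satisfying (A4) when $M$ has strictly convex boundary and Euclidean diameter less than $\tau$.

\begin{lemma}\label{l:tv}
Let two centred stationary Gaussian processes have spectral densities $F,\tilde F$ with $F\gtrsim\jo^{-2}$. Put $H=\jo^2(\tilde F-F)$. The total variation distance between their laws on $[0,T]$ satisfies
\[
\mathrm{TV}^2\lesssim T\|H\|_{L^2}^2+\|H\|_\infty^2.
\]
\end{lemma}

\begin{proof}
It suffices to consider finitely many distinct times $t_j\in[0,T]$, with covariance matrices $\Sigma,\tilde\Sigma$. Let $\Sigma_0$ be the Gram matrix of the functions $e^{-(t-t_j)}1_{t>t_j}$ in $L^2(\R)$. Then $\Sigma\gtrsim\Sigma_0$. The standard bound for Gaussian vectors, a consequence of Pinsker's inequality, gives
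\[
\mathrm{TV}\lesssim\|\Sigma^{-1/2}(\tilde\Sigma-\Sigma)\Sigma^{-1/2}\|_{\mathrm{HS}}\lesssim\|\Sigma_0^{-1/2}(\tilde\Sigma-\Sigma)\Sigma_0^{-1/2}\|_{\mathrm{HS}}.
\]
The last matrix represents the Fourier multiplier $H$ compressed to the span of those functions. This span lies in $L^2(0,T)\oplus\operatorname{span}\{e^{-t}1_{t>T}\}$. The squared Hilbert--Schmidt norm of the multiplier is $T\|H\|_{L^2}^2/(2\pi)$ on the first summand, and at most $\|H\|_\infty^2$ on the second.
\end{proof}

\begin{theorem}\label{t:lower}
Let $z_1,z_2$ be nonzero and let $s\ge2+d/2$.

1) If $z_1,z_2\in H^2\cap H_0^1$, then $\mathcal R_T(z)\gtrsim T^{-\frac12+\frac d{4s+2d}}$ for large $T$.

2) If $z_1,z_2\in C_c^\infty(D\setminus\overline B)$, then for every $\eta>0$ we have $\mathcal R_T(z)\gtrsim T^{-\eta}$ for large $T$.
\end{theorem}

\begin{proof}
We index all objects by $\phi$. The spectral density of $Y$ is $F_\phi=\hat\rho_\phi=\|Q^{1/2}w_\phi\|^2$, where $w_\phi=\hat G_\phi(\omega)(z_1+i\omega z_2)$. Let $\|\cdot\|_j$ be the norm of $\operatorname{Dom}((-\Delta)^{j/2})$. The spectral theorem gives
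\[
\|2\omega\hat G_0f\|_j\le\|f\|_j,\qquad \|\hat G_0f\|_j\lesssim\jo^{-2}\|f\|_{j+1}.
\]
So $\|w_0\|_1\lesssim\jo^{-1}$, and $\omega w_0\to-iz_2$ in $L^2$ as $|\omega|\to\infty$. Since $F_0$ is continuous and positive, $F_0\gtrsim\jo^{-2}$.

We have $w_\phi-w_0=-2i\omega\hat G_0(\phi w_\phi)$. For small $\|\phi\|_{C^1}$ this gives first $\|w_\phi\|_1\le2\|w_0\|_1$, and then $\|w_\phi-w_0\|\lesssim\|\phi\|_{C^1}\jo^{-2}$. Expanding the square and using $\|\hat G_0Q\bar w_0\|\lesssim\jo^{-3}$, we obtain
\begin{equation}\label{exp}
F_\phi-F_0=\int_D\phi\,\Psi_\omega\,dx+O\big(\|\phi\|_{C^1}^2\jo^{-4}\big),
\end{equation}
where $\Psi_\omega=\operatorname{Re}\big(-4i\omega\,w_0\,\hat G_0Q\bar w_0\big)$ satisfies $\|\Psi_\omega\|_{L^1}\lesssim\jo^{-3}$. In particular $F_\phi\gtrsim\jo^{-2}$.

For small $h>0$ place $J\asymp h^{-d}$ bumps $\phi_1,\dots,\phi_J$ with disjoint supports in $B$. Let them have width $h$, height $\asymp h^s$ and $C^s$ norm at most $1/2$.

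1) By disjointness, $\sum_j|\int\phi_j\Psi_\omega|^2\lesssim h^{2s}\jo^{-6}$. By \eqref{exp} there is a $j$ for which $H=\jo^2(F_{\phi_j}-F_0)$ satisfies
\[
\|H\|_{L^2}^2\lesssim h^{2s+d}+h^{4s-4}\lesssim h^{2s+d},\qquad\|H\|_\infty\lesssim h^{s-1}.
\]
Let $h$ be a small multiple of $T^{-1/(2s+d)}$. By Lemma \ref{l:tv}, the two laws are at total variation distance at most $1/2$. Le Cam's two-point bound gives $\mathcal R_T\gtrsim h^s$, as claimed.

2) Fix an integer $k\ge6$. For $|\omega|\ge1$ put $\lambda=-\omega^2+2i\omega$ and $Z=z_1+i\omega z_2$. The function $\sum_{j=0}^{k-1}\lambda^{-j-1}\Delta^jZ$ vanishes on $B$. For every $\phi$, it therefore solves the equation for $w_\phi$ up to the error $\lambda^{-k}\Delta^kZ$. It follows that $|F_\phi-F_0|\lesssim\jo^{-k}$, uniformly in $\phi$. The functions $F_\phi$ are also uniformly bounded in $C^k(\R)$, since $\rho_\phi$ decays exponentially.

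Apply the entropy bound on each unit interval in $|\omega|\lesssim\delta^{-1/k}$. We find that the family $\{F_\phi\}$ has a uniform $\delta$-net with $\exp O(\delta^{-2/k})$ points. Among the $2^J$ sums of distinct bumps there are therefore two, $\phi\neq\phi'$, with $|F_\phi-F_{\phi'}|\lesssim h^{kd/2}$. Together with the decay bound this gives
\[
\jo^2|F_\phi-F_{\phi'}|\lesssim h^{kd/4}\jo^{-1}.
\]
Let $h$ be a small multiple of $T^{-2/(kd)}$. As before, $\mathcal R_T\gtrsim h^s\asymp T^{-2s/(kd)}$, and $k$ is arbitrary.
\end{proof}

\section{Example}\label{s:ex}

\begin{example}
Let $Q=(-\Delta)^{-m}$. For $D=(0,1)$ and $m=1$ this is, up to a constant factor, the noise used in the simulations of \cite{J}. Let $(\lambda_j,e_j)$ be the Dirichlet eigenpairs of $-\Delta$. Take $U\Subset D$, a function $\chi\in C_c^\infty(D)$ equal to one on $U$, and an integer $\sigma>2+d/2$. With independent standard normal variables $\xi_{i,j}$, put
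\[
z_i=\chi\sum_{j=1}^\infty\lambda_j^{-\sigma/2}\xi_{i,j}e_j,\qquad i=1,2.
\]
The Cameron--Martin space of each component is $\chi\cdot\operatorname{Dom}((-\Delta)^{\sigma/2})$, which contains $H_0^\sigma(U)$. So (A3) holds. By Weyl's law, $z_i\in H^2\cap H_0^1$ almost surely.

Now let $d\ge2$, let $M\subset D$ be a closed ball of diameter less than $\tau$, and let $U$ and the support of $\chi$ be thin shells around $\partial M$. Let $\Theta_M$ consist of all $(a,b)\in\Theta(s,R)$ with $b$ in a small closed $C^2(M)$-neighbourhood of $1$. Then (A4) holds. By Theorems \ref{t:rate} and \ref{t:lower}, for almost every window and all $s>\kappa$,
\[
T^{-\frac12+\frac d{4s+2d}}\lesssim\inf_{\bar\theta}\sup_{\theta\in\Theta_M}\E_\theta\|\bar\theta-\theta\|_{L^\infty(M)}\lesssim T^{-\frac12+\frac\kappa{2s}} .
\]
The loss against the parametric exponent is thus of exact order $1/s$. We have not optimized $\kappa$, and we do not determine the exact exponent for a given $s$.

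If the series defining $z$ is truncated at any finite index, the window becomes smooth. Theorem \ref{t:lower}, 2) then excludes every polynomial rate inside the shell. The recovery at a polynomial rate therefore depends on the high modes of the window.
\end{example}

\end{document}
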